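# The Price of Online EF1 with Identical Submodular Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much welfare an online mechanism must give up to be envy-free up to some item (EF1) when $n$ agents have identical submodular utilities. The sequence of items is fixed in advance, each item must be allocated on arrival, and EF1 must hold in every run. We prove that every such mechanism can be made to lose a factor arbitrarily close to $n$ for all agents at once. With 0/1 marginals, this remains true of deterministic mechanisms. However, the randomized Minimum Utility mechanism of Aleksandrov and Walsh then has competitive ratio $\Theta(\log n/\log\log n)$, and no EF1 mechanism that sees only marginal bids does asymptotically better. Finally, for $1/2\le\alpha<1$, the best ratio of a deterministic $\alpha$-EF1 mechanism is $\Theta(\min\{n,1/(1-\alpha)\})$.

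## 1 Introduction

Agents often agree on what bundles are worth even though their utilities are not additive. For example, charities may all value the number of different products on their shelves. As a second example, storage sites may all value the number of linearly independent coded packets that they hold. In such settings, it matters who receives an item. A product that is new to one charity can be useless to another.

Aleksandrov and Walsh [1] showed that EF1 can be guaranteed online whenever utilities are identical and monotone. Their Minimum Utility mechanism gives each item to a random poorest agent, even one who has no use for it. They also showed, with two agents and three items, that an EF1 mechanism cannot be Pareto efficient. This leaves open how large the loss must be, and whether another mechanism could lose much less than theirs.

We first show that, with identical submodular utilities, every EF1 mechanism has competitive ratio exactly $n$. No mechanism of any kind has a worse ratio. We then consider identical submodular utilities with 0/1 marginals. Deterministic EF1 mechanisms still have ratio $n$. Our main result is that random tie-breaking alone brings this down to $O(\log n/\log\log n)$, for any number of items. We also prove a matching lower bound for EF1 mechanisms that, as in [1], use marginal bids. Minimum Utility is thus asymptotically optimal in this class. Finally, we determine, up to a constant factor, what deterministic mechanisms gain from approximate EF1.

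## 2 Related Work

Our model is that of [1]. Their example of inefficiency for EF1 mechanisms (Theorem 9 there) is not submodular and gives a constant loss. The closest later work is by Wang and Wei [2]. For submodular utilities with 0/1 marginals, not necessarily identical, they give a deterministic non-wasteful mechanism that is $1/2$-EF1 and obtains half of the optimal welfare. They also show that such mechanisms cannot beat $1/2$-EF1, even with identical utilities. By comparison, we allow waste and ask for exact EF1. To our knowledge, no upper bound better than the trivial $n$, and no lower bound growing with $n$, was known for this problem with identical utilities.

Borst and Springer [3] trade approximate envy-freeness in expectation against welfare in online class matching. Kulkarni et al. [4] obtain envy-freeness online for identical monotone utilities by paying subsidies. Cohen, Teh and Wooldridge [5] show that randomization does not rescue EF1 for non-identical additive utilities. Chandrasekaran, Chekuri and Zhu [6] pack matroid bases online, but with no fairness constraint.

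Our lower bounds contrast with the offline setting. There, EF1 is compatible with Pareto efficiency for identical utilities with non-zero marginals [7], and with optimal welfare for submodular utilities with 0/1 marginals [8].

We borrow several ideas. Repeated items are a known way to separate envy-based from share-based guarantees offline (e.g. [9]). Chen and Long [10] observe that a guarantee for every run of a randomized mechanism is as demanding as a deterministic guarantee. Our upper bound pays for conditioning on a short certificate by sampling at a higher rate. This is in the spirit of Marton's coupling argument [11] and Rao's proof of the sunflower lemma [12].

## 3 Online Fair Division with Identical Utilities

There are $n\ge2$ agents, and items $1,\ldots,m$ arrive in this order. The agents share a monotone utility $u$ with $u(\emptyset)=0$. We write $u(X\mid Y)=u(X\cup Y)-u(Y)$. We suppose that $u$ is *submodular*, i.e. $u(t\mid Y)$ does not increase as $Y$ grows. If every marginal is 0 or 1, then $u$ is the rank function of a matroid. We then say that $Y$ *spans* $t$ iff $u(t\mid Y)=0$.

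A mechanism must give each item to some agent on arrival, knowing neither $m$ nor the future items. We write $\pi_i$ for the current bundle of agent $i$, who sincerely bids $u(t\mid\pi_i)$ for item $t$. A mechanism is *marginal* iff its probabilities depend only on the bids so far and on its past decisions. Other mechanisms may also read $u$ on all subsets of the items that have arrived. The problem is fixed before any random choice is made.

> **Minimum Utility** [1]: Give each item to an agent chosen uniformly at random among those of least current utility.

This mechanism is marginal, since an agent's utility is the sum of their winning bids.

## 4 Axiomatic Properties

**Definition 1** (*Approximate EF1, $\alpha$-EF1*). A mechanism is $\alpha$-EF1 on a domain if, in each problem of the domain and each run of positive probability, for all $i,k$ with $\pi_k\ne\emptyset$ there is $t\in\pi_k$ with $u(\pi_i)\ge\alpha\, u(\pi_k\setminus\{t\})$. EF1 is the case $\alpha=1$.

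As $m$ is unknown, this condition must hold after every item. Minimum Utility is EF1 [1, Theorem 12], since each agent was poorest just before receiving their last item.

**Definition 2** (*Competitive ratio*). The welfare of an allocation is $\sum_i u(\pi_i)$, and OPT is its maximum. The competitive ratio of a mechanism on a domain is the supremum, over problems with $\mathrm{OPT}>0$, of OPT divided by the expected welfare.

**Definition 3** (*Domination*). A mechanism is $\rho$-dominated in a problem if some allocation gives every agent at least $\rho\cdot\mathbb E[\max_i u(\pi_i)]>0$.

A $\rho$-dominated mechanism has ratio at least $\rho$, and all agents' expected utilities can be improved by this factor at once. On the other hand, every allocation has welfare at least $u([m])\ge\mathrm{OPT}/n$. Hence no ratio exceeds $n$.

## 5 Non-zero Marginal Utilities

We start by showing that this trivial bound cannot be improved. Slowly increasing values leave an EF1 mechanism no choice, so its bundles can be predicted. An agent who is then offered copies of their own items holds back everyone else.

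**Theorem 1.** *Let $\varepsilon>0$. Every mechanism that is EF1 on identical submodular utilities with non-zero marginals is $(n-\varepsilon)$-dominated in some such problem.*

*Proof.* Take colours $1,\ldots,nL$, where colour $t$ has weight $1+t/(nL^2)$. Class $g\in[n]$ consists of the colours congruent to $g$ modulo $n$. First, one item of each colour arrives, in increasing order. Then groups $g=1,\ldots,n$ arrive, where group $g$ contains $n$ items of each colour in class $g$. Let $u(X)$ be the total weight of the distinct colours in $X$, plus $|X|/(mL)$. This utility is submodular with non-zero marginals, and each item is worth at most $1+2/L$.

On the first $nL$ items, $u$ is additive and each new item is the most valuable so far. Removing one item from the recipient's new bundle thus leaves at least their old utility. Hence EF1 requires the recipient to be a poorest agent.

In particular, the first $n$ items go to distinct agents. By induction, item $t\in(n,nL]$ goes to the holder of $t-n,t-2n,\ldots$. Indeed, every other agent holds the more valuable items $t-n+s,t-2n+s,\ldots$ for some $0<s<n$. Each agent therefore receives one class.

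During group $g$, the holder of class $g$ gains only from the term $|X|/(mL)$. By EF1 and submodularity, nobody exceeds this agent's utility by more than $1+2/L$. The largest final utility is thus at most $(L+n)(1+2/L)+1$. Offline, every agent can get every colour, and so utility at least $nL$. The result follows for large $L$. ⋄

## 6 0/1 Marginal Utilities

With 0/1 marginals, EF1 implies that utilities differ by at most 1. Ties are now frequent, and the way in which they are broken is decisive.

### 6.1 Lower Bounds

**Theorem 2.** *Let $\varepsilon>0$. Every deterministic mechanism that is EF1 on identical submodular utilities with 0/1 marginals is $(n-\varepsilon)$-dominated in some such problem.*

*Proof.* Let $u$ count distinct colours. First, $nL$ items of different colours arrive, and each agent gets $L$ of them. For $g=1,\ldots,n$, group $g$ then contains $n$ items of each of the $L$ colours that agent $g$ got initially. Agent $g$ gains nothing from group $g$, so this group raises the largest utility by at most 1. All final utilities are at most $L+n$, whereas every agent can get $nL$ offline. ⋄

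A randomized mechanism can hide its bundles. However, among $n$ agents, one is likely to match a short guess.

**Theorem 3.** *Let $\ell$ be the largest integer with $\ell^{\ell+1}\le n$. Every marginal mechanism that is EF1 on identical submodular utilities with 0/1 marginals is $\ell^2/(3\ell+3)$-dominated in some such problem. Its ratio is thus $\Omega(\log n/\log\log n)$.*

*Proof.* Items are rational vectors and $u$ is linear rank. Take independent vectors $e_1,\ldots,e_{2n}$, $x_{a,b}$ and $z_a$, for $a,b\in[\ell]$. Choose each $\chi(a,k)\in[\ell]$ independently and uniformly. The items arrive in four parts.

1. The vectors $e_1,\ldots,e_{2n}$, viewed as two blocks of $n$.
2. For each $a$, the block of vectors $x_{a,\chi(a,k)}+kz_a$ with $k\in[n]$.
3. For each $a$, a block of $n$ copies of $z_a$.
4. For each $b$, a group with $n$ copies of each of $x_{1,b},\ldots,x_{\ell,b}$.

*Parts 1 and 2.* Suppose that each agent holds one item of each earlier block and at most one of the current block. Then every bid is 1. Giving someone a second item of the block would create a utility gap of 2. By induction, each agent gets one item per block. As all bids are 1, the recipients are independent of $\chi$.

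*Part 3.* We claim that each agent again gets one item per block. Otherwise, take a run of positive probability, and stop it when a copy of some $z_a$ first goes to an agent $j$ who already has one. Some other agent has no copy of $z_a$ and is poorer than $j$. We construct another problem in which this run violates EF1.

Let $v_i$ be the first vector of agent $i$, and let $f$ be a new independent vector. Let $y$ be the sum of the vectors of $j$, omitting their second vector and the copies of $z_a$. We make three replacements:

- the second vector of each $i\ne j$ becomes $f+v_i$;
- the second vector of $j$ becomes $f-y$;
- the last item becomes $f+z_a$.

No bid along the run changes. The second vector of $i$ is new to $i$ because of its $f$-coordinate, and new to the others because of its $v_i$-coordinate. Each agent's first two vectors are independent modulo the span of all $x$- and $z$-vectors, so they do not affect bids for items in that span. Each $i\neq j$ spans $f$, and so bids for $f+z_a$ as for $z_a$. Finally, $f+z_a$ is the sum of the earlier vectors of $j$, who therefore bids 0.

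As the mechanism is marginal, the run has positive probability in the new problem. But now each vector of $j$ is spanned by the other vectors of $j$. Removing one does not lower their utility, contradicting EF1. This proves the claim.

*Part 4.* Every agent now has utility $2\ell+2$ and spans $x_{1,b_1},\ldots,x_{\ell,b_\ell}$ for a string $(b_1,\ldots,b_\ell)$. The $n$ strings are independent and uniform. The probability that none equals $(b,\ldots,b)$ is $(1-\ell^{-\ell})^n\le e^{-\ell}$.

If some agent has this string, they gain nothing from group $b$, and the largest utility rises by at most 1. Otherwise, it rises by at most $\ell$. Hence
$$\mathbb E[\max_i u(\pi_i)]\le 2\ell+2+\ell(1+\ell e^{-\ell})\le3\ell+3.$$
This bound also holds for some fixed $\chi$. Offline, Part 4 alone gives every agent utility $\ell^2$. ⋄

### 6.2 The Minimum Utility Mechanism

We next show that this bound is attained.

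**Theorem 4.** *With identical submodular utilities with 0/1 marginals, Minimum Utility has competitive ratio $O(\log n/\log\log n)$.*

The proof occupies the rest of this section. From a run, we extract independent *keys* that span all but a few items, and so bound OPT. Apart from a controlled number, each key is labelled with an agent who already spans it. We show that the keys reveal little information about the run. It follows that one small random sample can stand in for the bundles of all agents. Hence there cannot be many keys.

We may suppose that $n$ is sufficiently large. All hidden constants are absolute. Put
$$\lambda=\ln n,\quad C=\lambda^{1/4},\quad\gamma=\ln C-1,\quad J=\lceil100\lambda/\ln\lambda\rceil,\quad b=\lceil11\ln\lambda\rceil+1,$$
and let $c$ be the power of two in $[\sqrt\lambda,2\sqrt\lambda)$.

*Phase* $r$ consists of the items that arrive while the least utility is $r-1$. Agents with this utility are *waiting*. All agents wait when a phase starts. The number $k_t$ waiting when item $t$ arrives does not increase within a phase.

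Agent $i$ *likes* an item of a phase iff their bundle at the start of the phase does not span it, and *dislikes* it otherwise. They stop waiting on receiving a liked item. We write $a_{i,r}$ for this item, if it exists.

Let $H_i(t)$ be the sum of $1/k_s$ over the items $s<t$ of the same phase that $i$ likes. Item $t$ is *early* iff $k_t>n/c$ or some waiting agent has $H_i(t)<c$. The early items form a non-empty prefix of the phase.

**Lemma 1.** *For each phase there is a random variable $Z\ge0$, of expectation at most 1 given the run before the phase, with the following property. For some agent, the sum of $1/k_t$ over liked early items is at most $c+Z+1$. For some agent, the sum over all liked items of the phase is at most $\lambda+Z+1$.*

*Proof.* Let $\Phi_t$ be the sum of $e^{H_i(t)}$ over waiting agents. It starts at $n$ and is a non-negative supermartingale, because $(1-1/k)e^{1/k}\le1$. Put $Z=\ln(\max_t\Phi_t/n)$. The maximal inequality gives $\Pr[Z>z]\le e^{-z}$, so $\mathbb E Z\le1$. At each $t$, some waiting agent has $H_i(t)\le Z+\ln(n/k_t)$.

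At the last early item, either this bound is at most $Z+\ln c$, or some waiting agent has $H_i(t)<c$. At the last item of the phase, the bound is at most $Z+\lambda$. In both cases, item $t$ itself adds at most 1. ⋄

We call two such agents the *early witness* and the *final witness* of the phase. Here and below, ties are broken by a fixed order.

### 6.3 A Certificate for a Run

We read a completed run from left to right, building an independent list $K$ of keys and a sequence of item sets called *windows*. An item is *open* iff it comes after all windows so far and is not spanned by the current $K$.

To *cut* a segment of a phase with *fineness* $\theta\in\{c,1\}$, we go through the levels $j=\lfloor\log_2n\rfloor,\ldots,0$. Let $w_j=\max\{1,2^j/\theta\}$. While at least $w_j$ open items of the segment have $k_t\ge2^j$, the first $w_j$ open items form a window of level $j$. Keys may be added from this window before the next is formed. After level 0, the segment has no open item.

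Each item $t$ of such a window has *weight* $x_t=2^{-j}$. The window is *regular* iff all its items have $k_t<2^{j+1}$. We use three facts.

- **(W1)** We have $1/k_t\le x_t$. In a regular window, also $1/k_t\ge x_t/2$.
- **(W2)** A window has total weight at least $1/\theta$. Only a singleton can weigh more.
- **(W3)** A cutting has at most two irregular windows per level, each of weight $1/\theta$.

For (W3), fewer than $w_{j+1}\le2w_j$ open items with $k_t\ge2^{j+1}$ remain when level $j$ starts, and these come first. If any remain, then $w_{j+1}\ge2$ and so $w_j=2^j/\theta$.

We process each phase in three stages.

**Stage 1.** Begin to cut the whole phase with fineness $c$. Irregular windows give no keys. In a regular window $W$, choose a non-empty $F\subseteq W$ maximizing $|F|/\delta(F)$, where $\delta(F)=\min\{J,u(F\mid K)\}$. Make $\delta(F)$ *draws*. Each draw adds to $K$ a uniformly random item of $F$ not yet spanned by $K$.

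After $d<\delta(F)$ draws, the spanned part of $F$ has size at most $d|F|/\delta(F)$, by the choice of $F$. So each draw has at least $|F|/\delta(F)\ge|W|/J$ candidates. Hence, for $t\in W$,
$$\Pr[t\text{ is drawn}]\le J^2/|W|\le cJ^2x_t.\tag{1}$$

We group the windows into *batches*. A batch ends with the window that brings its number of draws to at least $J$, in which case it is *full*, or when the cutting ends. It has fewer than $2J$ draws. If $\delta(F)<J$, the span after the draws is that of $K\cup F$, whatever their outcomes. If $\delta(F)=J$, the batch ends. Thus the windows and sets $F$ of a batch do not depend on the outcomes of its own draws.

Before making the draws of a batch, we distinguish two cases.

- The batch is full and, for some agent $i$, the probability that $i$ dislikes all its draws is at least $1/n$. Then make the draws conditioned on this event, label them $i$, and continue with the next batch.
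- Otherwise, make the draws without conditioning, leave them unlabelled, and end Stage 1.

**Stage 2.** Cut the remaining early items with fineness $c$. Whenever the early witness dislikes at least half of a window, add a uniformly random one of these disliked items to $K$, labelled with the witness.

**Stage 3.** Cut the rest of the phase with fineness 1. Add keys as in Stage 2, using the final witness. No item in these windows is early.

The *certificate* $\tau$ records the phases, stages, batches, witnesses, windows with their levels and regularity, and keys with their labels. Let $N_r$ be the set of non-key items in the windows of phase $r$, and let $N=\bigcup_rN_r$. Every other item of phase $r$ is spanned by the keys of phases $1,\ldots,r$.

We write $L$, $M$ and $R$ for the *expected* numbers of labelled keys, windows and phases.

**Lemma 2.** *We have $M\le L+O(\lambda R)$ and $\mathbb E|N|\le Mn/c$. The expected weight of $N$ is at most $M/c+O(cR)$ in Stages 1 and 2, and at most $M$ in Stage 3.*

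*Proof.* A phase has fewer than $2J=O(\lambda)$ unlabelled keys, and $O(\lambda)$ irregular windows by (W3). A regular window without a key belongs to Stage 2 or 3, and the witness likes more than half of it. By (W1), it contributes at least a quarter of its weight to the witness's sum in Lemma 1.

Such windows therefore weigh at most $4(c+Z+1)$ in Stage 2 and $4(\lambda+Z+1)$ in Stage 3. By (W2), they number at most $4c(c+Z+1)+4(\lambda+Z+1)$. The sum of $Z$ over the phases has expectation at most $R$. This bounds $M$.

Every window has at most $n/c$ items. In Stage 3, this holds because $2^j\le k_t\le n/c$. A window of Stage 1 or 2 that weighs more than $1/c$ is a regular singleton. If it meets $N$, it has no key, so its weight was bounded above. Every window of Stage 3 has weight 1. ⋄

Let $\omega$ denote the run, and let $I$ be the mutual information between $\omega$ and $\tau$, in natural units.

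**Lemma 3.** *We have $I\le O(M+\lambda R)+2\lambda L/J$.*

*Proof.* Write $\tau$, in order of construction, as a sequence of agent names, keys and symbols from a fixed finite alphabet. The symbols announce a window and its type, a change of level, a batch and whether it is labelled, or the end of a stage or of the run. Their expected number is $O(M+\lambda R)$. The contents of a window need not be written, since they are the next $w_j$ open items. There are two names per phase and one per labelled batch.

Define a sub-probability $\nu$ on certificates by generating such a sequence from the problem alone, without seeing the run. Symbols and names are chosen uniformly. Keys of Stages 2 and 3 are uniform in their windows. Draws of Stage 1 follow the unconditioned rule. Invalid sequences are discarded. By Gibbs' inequality,
$$I\le\mathbb E\ln\frac{\Pr[\tau\mid\omega]}{\nu(\tau)}.$$
Each symbol contributes $O(1)$ to the logarithm, and each name contributes $\lambda$. Each key of Stage 2 or 3 contributes at most $\ln2$. The conditioning in a labelled batch contributes at most $\lambda$. The expected number of labelled batches is at most $L/J$. ⋄

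### 6.4 One Sample for All Agents

Given $\tau$, we draw a set $S_r$ for each phase, independently of each other and of the run. Split $N_r$ into $N_r'$, from Stages 1 and 2, and $N_r''$, from Stage 3. Put $s_t=\min\{1,Cx_t\}$ and $\beta=2/c$.

A *trial* selects each $t\in N_r'$ independently with probability $s_t$. With probability $\beta$, it does the same on $N_r''$, and otherwise it selects nothing there. The *guard* is an independent repetition of the draws of the last batch of Stage 1, starting from the keys before that batch.

Let $S_r$ be the union of the guard and $b$ independent trials, and let $S=\bigcup_rS_r$. As $bC/c=o(1)$ and $bCc=o(J)$, Lemma 2 gives
$$\mathbb E|S|\le bC\big(3M/c+O(cR)\big)+2JR\le o(1)L+O(JR).\tag{2}$$

Let $p_{i,t}$ be the probability that $i$ receives $t$, given the run before $t$. This is $1/k_t$ if $i$ is waiting, and 0 otherwise. Let $q_{i,t}$ be the same probability given also $\tau$. Put
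$$\varphi(q,p)=q\ln(q/p)-q+p\ge0,\qquad D_{i,r}=\sum_{t\text{ in phase }r}\varphi(q_{i,t},p_{i,t}),$$
where $\varphi(0,p)=p$. Since $\sum_iq_{i,t}=\sum_ip_{i,t}=1$, the chain rule for mutual information gives
$$\mathbb E\sum_{i,r}D_{i,r}=I.\tag{3}$$
We also use the inequalities
$$p\le2\big(q+\varphi(q,p)\big),\qquad\max\{0,q-Cp\}\le\varphi(q,p)/\gamma.\tag{4}$$
The first follows from $q\ln(q/p)\ge-p/e$. The second holds because $\varphi(q,p)\ge\gamma q$ whenever $q\ge Cp$.

**Lemma 4.** *Fix an agent $i$, a certificate $\tau$, one of its phases $r$, and a compatible run before that phase. Let $Q$ be the resulting conditional probability, and let $D=\mathbb E_QD_{i,r}$. For every $T\subseteq N_r$,*
$$Q[a_{i,r}\in T]\le\Pr[S_r\cap T\ne\emptyset\mid\tau]+3D/\gamma+1/n.$$

*Proof.* The conditioning fixes which items $i$ likes, so we may suppose that $i$ likes all of $T$. Write $a=a_{i,r}$, $y=Q[a\in T]$ and $\Delta=D/\gamma$. A liked item of the phase equals $a$ iff $i$ receives it. By (4), any fixed set $V$ of liked items of the phase thus satisfies
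$$\mathbb E_Q\sum_{t\in V}p_{i,t}\le2\big(Q[a\in V]+D\big).\tag{5}$$

Let $t^*$ be the first item in a window of Stage 3. Let $G$ be the event that $i$ is waiting when $t^*$ arrives, and let $z=Q[G]$. If there is no such item, $G$ is empty. On $G$, we have $H_i(t^*)\ge c$ because $t^*$ is not early. Applying (5) to the liked items of the phase before $t^*$ gives
$$z\le2(1+D)/c\le\beta+\Delta.\tag{6}$$

Let $\mu'$ and $\mu''$ be the products of $1-s_t$ over $T\cap N_r'$ and $T\cap N_r''$. Generate the run under $Q$ so that $i$ receives $t$ iff $U_t\le q_{i,t}$, where $U_t$ is uniform in $[0,1]$ and independent of the past. By (W1) and (4), the probability that $s_t<U_t\le q_{i,t}$ for some $t\in T$ is at most $\Delta$.

Outside this event, $a=t\in T$ requires $U_t\le s_t$. If $t\in N_r''$, it also requires $G$, which is independent of the variables $U_t$ with $t\ge t^*$. Hence
$$Q[a\in T\cap N_r']\le1-\mu'+\Delta,\qquad Q[a\in T\cap N_r'']\le z(1-\mu'')+\Delta.\tag{7}$$
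One trial misses $T$ with probability $\mu=\mu'(1-\beta(1-\mu''))$. We consider two cases.

*Case 1*: Suppose $\mu\ge3/4$. By (6) and (7),
$$y\le(1-\mu')+\beta(1-\mu'')+3\Delta\le2(1-\mu)+3\Delta.$$
Three trials already meet $T$ with probability $1-\mu^3\ge2(1-\mu)$, as required.

*Case 2*: Suppose $\mu<3/4$. Let $g$ be the probability that the guard misses $T$. We claim that
$$zg\le1/n+4cJ^2(1-y+D).\tag{8}$$
This is clear if $z=0$. Otherwise, Stage 1 left open items, so its last batch was full. That batch was not labelled. Hence the guard contains an item that $i$ likes, except with probability at most $1/n$.

Let $V$ consist of the liked items outside $T$ in the regular windows of that batch. By (1), $g\le1/n+cJ^2\sum_{t\in V}x_t$. On $G$, agent $i$ is waiting at every $t\in V$, so $p_{i,t}\ge x_t/2$ by (W1). As $Q[a\in V]\le1-y$, inequality (5) gives $z\sum_{t\in V}x_t\le4(1-y+D)$. This proves (8).

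By (7) and $Q[a\in N_r'']\le z$, we have $\mu'\le1-y+z+\Delta$. Combining this with (8), for large $n$,
$$\mu'g\le1/n+(1+4cJ^2\gamma)(1-y+\Delta)\le1/n+\lambda^3(1-y+\Delta).$$
Finally, $(3/4)^{b-1}\le\lambda^{-3}$. Therefore $S_r$ misses $T$ with probability
$$\mu^bg\le\lambda^{-3}\mu'g\le1/n+1-y+\Delta.$$
The result follows. ⋄

We can now replace each agent's items by the sample, one phase at a time.

**Lemma 5.** *We have $L=O(JR)$.*

*Proof.* Fix $\tau$. Say that a key *survives* a set $X$ iff it is not spanned by $X$ together with the earlier keys. Exactly $u(K\mid X)\ge|K|-|X|$ keys survive. Adding an item to $X$ creates no survivor and removes at most one.

Let $f_i(X)$ count the survivors labelled $i$. Adding an item lowers $f_i$ by 0 or 1. Moreover, taking expectations over $\tau$ and $S$,
$$L-\mathbb E|S|\le\sum_i\mathbb Ef_i(S).\tag{9}$$

Let $A_r=\{a_{i,r}\}\cap N_r$, which is empty if $a_{i,r}$ does not exist. A key of phase $r$ labelled $i$ is disliked by $i$, and so is spanned by $a_{i,1},\ldots,a_{i,r-1}$. Each of these items lies in $N$ or is spanned by keys of phases before $r$. Hence $f_i(\bigcup_rA_r)=0$.

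Put $X=\bigcup_{s<r}A_s\cup\bigcup_{s>r}S_s$. Condition on $\tau$, the run before phase $r$ and the later samples. This fixes $X$ and
$$T=\{t\in N_r:f_i(X\cup\{t\})<f_i(X)\}.$$
Adding $A_r$ to $X$ lowers $f_i$ by 1 exactly when $a_{i,r}\in T$. Adding $S_r$ lowers it by at least 1 whenever $S_r$ meets $T$. Given $\tau$, the later samples are independent of the run and of $S_r$, so Lemma 4 applies. After averaging,
$$\mathbb E[f_i(X\cup S_r)-f_i(X\cup A_r)\mid\tau]\le3\,\mathbb E[D_{i,r}\mid\tau]/\gamma+1/n.$$

The left sides telescope over $r$ to $\mathbb E[f_i(S)\mid\tau]$. Summing over agents and using (3) and (9), we get $L\le\mathbb E|S|+3I/\gamma+R$. By (2), Lemmas 2 and 3, and $\lambda/\gamma=O(J)$,
$$L\le\Big(\frac{6\lambda}{\gamma J}+o(1)\Big)L+O(JR).$$
The coefficient of $L$ on the right tends to $0.24$. The result follows. ⋄

*Proof of Theorem 4.* If fewer than $n$ items have positive utility, they go to distinct agents and the allocation is optimal. Otherwise, every run completes the first phase. The number of phases is then at most twice the least final utility, so the expected welfare is at least $nR/2$.

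The keys span every item outside $N$. Any bundle $X$ therefore has $u(X)\le|K|+|X\cap N|$, and so $\mathrm{OPT}\le n|K|+|N|$ for every certificate. By Lemmas 2 and 5,
$$\mathrm{OPT}\le n(L+2JR)+Mn/c=O(nJR).$$
The ratio is thus $O(J)=O(\log n/\log\log n)$. ⋄

## 7 Extensions

In response to Theorems 1 and 2, we consider approximate EF1. The following deterministic marginal mechanism adds a cap to the greedy rule of Lehmann, Lehmann and Nisan [13], whose charging argument we adapt.

> **Capped Greedy**: Agent $i$ is eligible iff $\alpha\,u(\pi_i)\le\min_ku(\pi_k)$. Give each item to an eligible agent with the highest bid.

**Theorem 5.** *Let $0<\alpha<1$. With identical submodular utilities, Capped Greedy is $\alpha$-EF1 and has ratio at most $1+1/(1-\alpha)$.*

*Proof.* Each agent was eligible on receiving their last item, which gives $\alpha$-EF1. Let $\mu_t$ be the least utility when $t$ arrives. Put $t_0=m$, and let $t_{s+1}$ be the last item $t$ with $\mu_t<\alpha\mu_{t_s}$. If there is none, put $t_{s+1}=0$ and stop.

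Let $X_s$ be the bundle of a poorest agent when $t_s$ arrives, and let $X=\bigcup_sX_s$. Then $u(X)\le\sum_s\alpha^s\mu_m\le\mu_m/(1-\alpha)$. For $t_{s+1}<t\le t_s$, the owner of $X_s$ is eligible and holds a subset of $X$. The winning bid is thus at least $u(t\mid X)$.

By submodularity, $\mathrm{OPT}\le n\,u(X)+\sum_tu(t\mid X)$. The welfare is at least $n\mu_m$ and at least the last sum. The result follows. ⋄

**Theorem 6.** *Let $1/2\le\alpha<1$ and $s=\min\{n,\lfloor1/(1-\alpha)\rfloor\}$. Every deterministic $\alpha$-EF1 mechanism has ratio at least $s/16$, even on identical submodular utilities with 0/1 marginals.*

*Proof.* As in Theorem 2, let $u$ count colours and start with $nL$ different ones. By $\alpha$-EF1, each agent gets between $\alpha(L-1)$ and $L/\alpha+1$ of them. For $g=1,\ldots,s$, send $n$ copies of each initial colour of agent $g$.

Agent $g$ gains nothing from this group, so it takes the largest utility from $U$ to at most $U/\alpha+1$. All final utilities are thus at most $(L+s+1)/\alpha^{s+1}$. Offline, every agent can get at least $s\alpha(L-1)$. Letting $L$ grow, the ratio is at least $s\alpha^{s+2}\ge s/16$, because $\alpha^{1/(1-\alpha)}\ge1/4$. ⋄

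## 8 Conclusions

We determined what EF1 costs online in several domains of identical submodular utilities. In general, no EF1 mechanism improves on the trivial ratio. With 0/1 marginals, random tie-breaking reduces the ratio from linear to sublogarithmic, and no marginal EF1 mechanism improves on this by more than a constant factor. Table 1 collects the results.

**Table 1.** Best competitive ratios with identical submodular utilities.

| mechanisms | general marginals | 0/1 marginals |
|---|---|---|
| deterministic, EF1 | $n$ [T1] | $n$ [T2] |
| randomized and marginal, EF1 | $n$ [T1] | $\Theta(\log n/\log\log n)$ [T3, T4] |
| randomized, EF1 | $n$ [T1] | $O(\log n/\log\log n)$ [T4] |
| deterministic, $\alpha$-EF1, $\frac12\le\alpha<1$ | $\Theta(\min\{n,\frac1{1-\alpha}\})$ [T5, T6] | $\Theta(\min\{n,\frac1{1-\alpha}\})$ [T5, T6] |

Two questions remain open. With 0/1 marginals, can a randomized EF1 mechanism that sees more than the marginal bids achieve a constant ratio? And how do Theorems 1 and 3 change if items may be discarded?
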